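# Robust k-nearest neighbor regression with unknown scale for functional ergodic data: an exact kernel criterion for asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the k-nearest neighbor (kNN) M-estimator of a regression function when the scale is estimated by the local median absolute deviation. We assume a Markov-type condition on the responses, a law of large numbers for visits to small balls, Gumbel-type regularity of the marginal small ball function, and smoothness and second moment conditions on the estimating equations. The kernel is monotone and vanishes at most polynomially fast. We expand the estimator, around its conditional target, as an asymptotically Gaussian term plus $o_p(\sqrt{J_n/k})$, where $J_n$ is an explicit sum determined by the kernel near the edge of its support. When $J_n$ is unbounded, this remainder cannot be improved. Hence asymptotic normality holds for all stationary ergodic processes satisfying the assumptions if and only if $J_n$ is bounded. For small ball functions that are regularly varying with positive index, the criterion on the kernel $Z$ is $\int_{1/2}^1Z(t)^2(1-t)^{-1}dt<\infty$. The positive result needs no symmetry and covers the quadratic kernel for Gaussian curves. For a bounded kernel with $Z(1)>0$, convergence can be arbitrarily slow, which contradicts a published theorem.

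**Keywords:** asymptotic normality; functional data; ergodic process; robust regression; kNN method; martingale maximal inequality

**Mathematics Subject Classification:** 62G08, 62G20, 62G35, 60G42

## 1. Introduction

Let $(A_i,B_i)$ be a strictly stationary sequence in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Given a nondecreasing score $\gamma$, the robust regression $\Upsilon(a)$ is the solution in $u$ of

$$\mathbb E\Big[\gamma\Big(\frac{B-u}{s_0}\Big)\,\Big|\,A=a\Big]=0,\tag{1.1}$$

where $s_0$ is the unknown conditional median absolute deviation (MAD).

Local M-estimators with an estimated scale go back to [2, 3], and [4] treats functional covariates. For independent data, limit laws are known for functional kernel regression [5], for robust functional kNN regression [6], for varying $k$ [7], and for the kNN empirical process in $\mathbb R^d$ [8]. Nearest neighbor statistics and radii under weak dependence are studied in [11, 12].

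For ergodic data and a deterministic bandwidth, Laïb and Louani [9] replaced mixing conditions by a martingale argument; see [10] for the case of an unknown scale. The closest work to ours is Theorem 1 of Alshahrani, Bouabsa, Almanjahie and Attouch [1]. It asserts asymptotic normality of the kNN estimator for ergodic data, for a symmetric conditional law and $kh_n\to0$, where $h_n$ is the radius of a ball of probability $k/n$.

The kNN radius depends on the whole sample, and later covariates may depend on earlier responses. The weights are therefore not predictable, and the martingale argument does not apply directly. We determine the cost of this exactly. Under the hypotheses of Section 3, which impose neither a mixing rate nor any continuity on the law of $A_i$ given the past, we prove the following.

- The median, MAD and M-estimator have a joint Gaussian expansion around their conditional target, with remainder $o_p(\sqrt{J_n/k})$. Symmetry and undersmoothing are not needed (Theorem 1). For Lipschitz models and small balls of the usual types, the target can be replaced by $\Upsilon(a)$ as soon as $kh_n^2\to0$ (Corollary 2).
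- If $J_n$ is unbounded, the remainder is optimal and asymptotic normality fails for some ergodic process (Theorem 2). In particular, the theorem of [1] is false as stated when $Z(1)>0$.
- The criterion holds for the quadratic kernel with infinite-dimensional Gaussian covariates, a case excluded in [1], and the variance factor is then 2 (Section 5).

The upper bound combines an exponential supermartingale of Bercu and Touati [14] with the idea, from generic chaining [15], of summing along a chain before taking the supremum. Entropy integrals are the usual tool for martingale arrays [13], but the supremum-norm entropy integral does not reach the exact criterion. The lower bound adapts the binary search adversary of online learning and adversarial sampling [16–18]. Here that adversary has to be tuned to the kernel, made stationary, and aimed at the $k$-th neighbor.

Section 2 defines the estimators and Section 3 lists the hypotheses. Section 4 contains the theorems and their proofs, and Section 5 applies them.

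## 2. The kNN estimators of location and scale

Fix $a\in\mathcal F$ and put $D_i=d(a,A_i)$. Let $k=k_n$ be deterministic, and let $\hat k$ be any integer, possibly data-dependent, with $\hat k/k\to1$ in probability. Let $H$ be the $\hat k$-th smallest of $D_1,\dots,D_n$. With weights $W_i$ proportional to $Z(D_i/H)$, define

$$\hat F(y)=\frac{\sum_iW_i\mathbb 1_{\{B_i\le y\}}}{\sum_iW_i},\qquad \bar F(y)=\frac{\sum_iW_iF(y|A_i)}{\sum_iW_i},$$

where $F(\cdot|a')$ is the conditional distribution function of $B$ given $A=a'$.

Let $\hat m$ be the lower median of $\hat F$, and $\hat s$ the lower median of $|b-\hat m|$ under $\hat F$. The estimator $\hat\Upsilon(a)$ is any zero of $u\mapsto\int\gamma((b-u)/\hat s)\,d\hat F(b)$. Write $\hat\theta=(\hat m,\hat s,\hat\Upsilon(a))$.

The same three steps applied to $\bar F$ give the *conditional target* $\bar\theta=(\bar m,\bar s,\bar\Upsilon(a))$. As in [8], centering at this target separates noise from bias. These quantities are well defined with probability tending to one.

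For $\theta=(m,s,u)$, set

$$\psi_\theta(b)=\Big(\mathbb 1_{\{b\le m\}}-\tfrac12,\ \ \mathbb 1_{\{|b-m|\le s\}}-\tfrac12,\ \ \gamma\Big(\frac{b-u}{s}\Big)\Big)^{\top}.$$

We denote its integrals under $F(\cdot|a')$, $\hat F$ and $\bar F$ by $\Psi(a',\theta)$, $\hat\Psi(\theta)$ and $\bar\Psi(\theta)$.

## 3. Notation, hypotheses and comments

The observations are adapted to a filtration $(\mathfrak F_i)$. Let $\mathfrak B_{i-1}$ be generated by $\mathfrak F_{i-1}$ and $A_i$, and write $\mathbb E_{i-1}=\mathbb E[\,\cdot\,|\mathfrak B_{i-1}]$. The letters $C,c$ denote positive constants, and $N_a$ is a small ball around $a$.

**(H1)** $\mathbb P(B_i\le y|\mathfrak B_{i-1})=F(y|A_i)$ for all $y$.

**(H2)** $\mathbb P(D_1\le h)\sim\sigma(h)$ as $h\to0$, where $\sigma$ is an increasing homeomorphism of $[0,\infty)$. With $\varepsilon(p)=\log\big(\sigma^{-1}(p)/\sigma^{-1}(p/e)\big)$,

$$\lim_{p\to0}\frac1{\varepsilon(p)}\log\frac{\sigma^{-1}(tp)}{\sigma^{-1}(p)}=\log t\qquad\text{for all }t>0.$$

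**(H3)** $k\to\infty$, $k/n\to0$ and, for every $t>0$,

$$\frac1k\sum_{i=1}^n\mathbb P\big(D_i\le\sigma^{-1}(tk/n)\,\big|\,\mathfrak F_{i-1}\big)\xrightarrow{P}t.$$

**(H4)** $Z$ is continuous and nonincreasing on $(0,1]$, positive on $(0,1)$, and zero on $(1,\infty)$. For some $L\ge1$, the function $Z(t)/(\log(1/t))^L$ is nondecreasing on $(0,1)$.

**(H5)** $F(\cdot|a')$ is continuous for $a'\in N_a$. There are a zero $\theta_0=(m_0,s_0,\Upsilon(a))$ of $\Psi(a,\cdot)$ and a closed cube $\Theta\subset\{s>0\}$ centered at $\theta_0$ such that $\Psi(a',\cdot)\to\Psi(a,\cdot)$ in $C^1(\Theta)$ as $d(a,a')\to0$. The matrix $M=\partial_\theta\Psi(a,\theta_0)$ is invertible.

**(H6)** $\gamma$ is continuous and nondecreasing. On $\Theta$, the map $(s,u)\mapsto\gamma((b-u)/s)$ is bounded by $G(b)$ and is $G(b)$-Lipschitz, where $G^2$ is uniformly integrable under $F(\cdot|a')$, $a'\in N_a$. The covariance matrix $\Sigma(a')$ of $\psi_{\theta_0}$ under $F(\cdot|a')$ tends to $\Sigma=\Sigma(a)$ as $d(a,a')\to0$.

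Put $h_n=\sigma^{-1}(k/n)$ and $\varepsilon_n=\varepsilon(k/n)$. The rescaled kernel and the quantity governing our results are

$$g_n(y)=\frac{Z(e^{-\varepsilon_ny})}{Z(e^{-\varepsilon_n})},\qquad J_n=\sum_{j=0}^{k}g_n(2^{-j})^2.\tag{3.1}$$

The function $g_n$ is nondecreasing and right-continuous, vanishes on $(-\infty,0)$, and satisfies $g_n(1)=1$. Thus $1\le J_n\le k+1$. By (H4), $g_n(y)/y^L$ is nonincreasing, so

$$g_n(y)\le\max(1,y)^L,\qquad g_n(y)-g_n(y-\delta)\le Lg_n(y)\,\delta/y\quad(0<\delta<y).\tag{3.2}$$

We also set $\varrho_{l,n}=\int_0^\infty g_n(y)^le^{-y}dy$ for $l=1,2$, and $v_n=\varrho_{2,n}/\varrho_{1,n}^2$. These numbers are bounded away from $0$ and $\infty$.

**Remark 1.** Hypothesis (H3) is condition (AS$_2$.ii) of [1], read along the shrinking radii at which it is used there. By the ergodic theorem, it holds for an ergodic process, with $\mathfrak F_i$ its infinite past, whenever $\mathbb P(D_1\le h|\mathfrak F_0)/\sigma(h)$ converges in $L^1$. Hypothesis (H1) is the distributional form of (AS$_4$).

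Hypothesis (H2) is de Haan's condition for the lower tail of $\log D_1$ to lie in the Gumbel domain; see Mas [19] for Gumbel-type conditions on small balls. It holds with $\varepsilon_n\to1/\alpha$ if $\sigma$ is regularly varying with index $\alpha\in(0,\infty)$, and with $\varepsilon_n\to0$ for Gaussian curves (Proposition 5.1). For rapidly or slowly varying $\sigma$, it does not follow from (AS$_6$) of [1].

The growth condition in (H4) holds whenever $Z(t)/(1-t)^L$ is nondecreasing. This covers the uniform kernel, the kernels $(1-t^2)^\beta$, and those with $-C\le Z'\le-c$ considered in [1].

Hypotheses (H5) and (H6) ask for more smoothness than [1] does, because we also expand the scale estimator. They drop symmetry, and they replace moments of all orders by second moments.

## 4. Main results

**Theorem 1.** *Under (H1)–(H6), $\hat\theta$ and $\bar\theta$ converge to $\theta_0$ in probability, and*

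$$\sqrt{k/v_n}\,(\hat\theta-\bar\theta)=\mathcal G_n+o_p\big(\sqrt{J_n}\big),\qquad \mathcal G_n\xrightarrow{D}\mathcal N(0,M^{-1}\Sigma M^{-\top}).\tag{4.1}$$

*In particular, if $\sup_nJ_n<\infty$, then*

$$\sqrt{k/v_n}\,\big(\hat\Upsilon(a)-\bar\Upsilon(a)\big)\xrightarrow{D}\mathcal N(0,\kappa^2),\qquad\kappa^2=(M^{-1}\Sigma M^{-\top})_{33}.\tag{4.2}$$

*In both statements, $k/v_n$ may be replaced by $(\sum_iW_i)^2/\sum_iW_i^2$.*

The matrix $M$ is lower triangular with $M_{31}=0$. Writing $\psi_{\theta_0}(B)=(\psi_1,\psi_2,\psi_3)^\top$, we get

$$\kappa^2=M_{33}^{-2}\operatorname{Var}\Big[\psi_3-\frac{M_{32}}{M_{22}}\Big(\psi_2-\frac{M_{21}}{M_{11}}\psi_1\Big)\,\Big|\,A=a\Big].$$

If $\gamma$ is odd and $F(\cdot|a)$ is symmetric about $\Upsilon(a)$, then $M_{32}=0$ and $\kappa^2$ is the ratio $\Lambda_2/\phi_1^2$ of [1].

**Theorem 2.** *Let $\mathcal F$ be a nontrivial normed space. Fix $\sigma$ as in (H2), $Z$ as in (H4), and $k\to\infty$ with $k/n\to0$. Suppose that $\sup_nJ_n=\infty$. Let $\gamma$ be odd, and let $F$ be a law symmetric about $\Upsilon(a)=0$ such that (H5) and (H6) hold for $F(\cdot|a')\equiv F$, with $\kappa>0$.*

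*For every positive sequence $\rho_n\to0$, there is a stationary ergodic process with these conditional laws and without ties among the $D_i$, which satisfies (H1)–(H6) for its natural filtration, and for which, with $\hat k=k$,*

$$\frac{\sqrt k\,\big(\hat\Upsilon(a)-\Upsilon(a)\big)}{1+\rho_n\sqrt{J_n}}\xrightarrow{P}+\infty\quad\text{along a subsequence.}\tag{4.3}$$

In Theorem 2 we have $\bar\Upsilon(a)=\Upsilon(a)$, so bias plays no role. Together, the theorems show that for given $Z$, $\sigma$ and $(k_n)$, **(4.2) holds for all stationary ergodic processes satisfying (H1)–(H6) if and only if $J_n$ is bounded.**

### 4.1. Proof of Theorem 1

Measure distances on the scale

$$X_i=\varepsilon_n^{-1}\log(D_i/h_n),\qquad\hat x=\varepsilon_n^{-1}\log(H/h_n).$$

We may then take $W_i=g_n(\hat x-X_i)$. By (3.2), for $|x|\le1$,

$$g_n(x-X_i)\le\omega_i:=(2-X_i)^L\,\mathbb 1_{\{X_i\le1\}}.$$

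For large $n$, $X_i\le1$ implies $A_i\in N_a$. Only these indices enter the process

$$R_n(x,\theta)=k^{-1/2}\sum_{i=1}^ng_n(x-X_i)\,\xi_i(\theta),\qquad\xi_i(\theta)=\psi_\theta(B_i)-\Psi(A_i,\theta),\quad|x|\le1.$$

By (H1), the $\xi_i(\theta)$ are martingale differences for $(\mathfrak B_i)$, and the $X_i$ are predictable. Moreover,

$$\hat\Psi(\theta)-\bar\Psi(\theta)=\frac{\sqrt k\,R_n(\hat x,\theta)}{\sum_iW_i}.\tag{4.4}$$

We use Lemmas 1, 3 and 4 below.

*Consistency.* For each $\theta$, $R_n(0,\theta)$ is bounded in $L^2$. Apply Lemma 3 on a finite net of $\Theta$, and Lemma 4 between the points of the net. Since $J_n\le k+1$, this gives $\sup_\Theta|R_n(\hat x,\cdot)|=o_p(\sqrt k)$. As $H\to0$ in probability, (H5) gives $\bar\Psi\to\Psi(a,\cdot)$ in $C^1(\Theta)$. By (4.4) and Lemma 1, $\hat\Psi\to\Psi(a,\cdot)$ uniformly on $\Theta$. Both limits are in probability.

The $j$-th coordinate of $\psi_\theta$ depends only on the first $j$ parameters and is monotone in the $j$-th. Since $M_{jj}\ne0$, the $j$-th coordinate of $\Psi(a,\cdot)$ strictly changes sign at $\theta_0$ along the $j$-th axis. Taking $j=1,2,3$ in turn gives $\hat m\to m_0$, $\hat s\to s_0$ and $\hat\Upsilon(a)\to\Upsilon(a)$. The same argument applies to $\bar\theta$.

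*Expansion.* Since $\bar F$ is continuous, $\bar\Psi(\bar\theta)=0$. By (H1) and (H5), the responses with $A_i\in N_a$ are almost surely distinct. Lemma 1 gives $\max_i\omega_i\le(\sum_i\omega_i^4)^{1/4}=O_p(k^{1/4})$. Hence

$$|\hat\Psi(\hat\theta)|\le3\max_iW_i\Big/\sum_iW_i=o_p(k^{-1/2}).$$

The $C^1$ convergence yields $\bar\Psi(\hat\theta)=(M+o_p(1))(\hat\theta-\bar\theta)$. Lemmas 3 and 4 yield $R_n(\hat x,\hat\theta)=R_n(0,\theta_0)+o_p(\sqrt{J_n})$. Substituting in (4.4), with $k^{-1}\sum_iW_i=\varrho_{1,n}+o_p(1)$, we obtain the expansion in (4.1) with

$$\mathcal G_n=-\varrho_{2,n}^{-1/2}M^{-1}R_n(0,\theta_0).$$

*Normality.* By Lemma 1 and (H6), the conditional covariance of the martingale $\varrho_{2,n}^{-1/2}R_n(0,\theta_0)$ satisfies

$$(k\varrho_{2,n})^{-1}\sum_ig_n(-X_i)^2\,\Sigma(A_i)\xrightarrow{P}\Sigma.$$

The conditional Lindeberg condition follows from $\sum_i\omega_i^2=O_p(k)$, $\max_i\omega_i=o_p(\sqrt k)$ and the uniform integrability in (H6). These are the two conditions of the martingale central limit theorem [20, Corollary 3.1], which we apply to each linear combination of coordinates. The last assertion of the theorem follows from Lemma 1(c). □

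**Lemma 1.** *Assume (H2)–(H4), and let $N_n(x)=\#\{i\le n:X_i\le x\}$.*

*(a) $n\mathbb P(X_1\le x)/k\to e^x$ for every $x$. For each $p>0$ and all large $n$, $n\mathbb P(X_1\le-y)\le C_pk(1+y)^{-p}$ for all $y\ge0$. In particular, $\mathbb E\sum_i\omega_i^p=O(k)$ for every $p>0$.*

*(b) $\sup_{x\le1}|N_n(x)/k-e^x|\to0$ and $\hat x\to0$ in probability.*

*(c) For $l=1,2$ and $x\in\{0,\hat x\}$, $k^{-1}\sum_ig_n(x-X_i)^l=\varrho_{l,n}+o_p(1)$.*

*Proof.* (a) By (H2), the increasing functions

$$q_n(z)=\varepsilon_n^{-1}\log\big(\sigma^{-1}(e^zk/n)/h_n\big)$$

converge to the identity. So do their inverses, which is the first claim. Taking $t=e^{-2}$ in (H2) shows that $\varepsilon(p/e)/\varepsilon(p)\to1$ as $p\to0$. Hence, for any $\beta>0$, all large $n$ and all $j\ge0$,

$$-q_n(-j)=\sum_{0\le l<j}\varepsilon(e^{-l}k/n)/\varepsilon_n\le C_\beta e^{\beta j}.$$

Thus $n\mathbb P(X_1\le-C_\beta e^{\beta j})\le2ke^{-j}$. Choosing $\beta=1/p$ gives the tail bound.

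(b) The count $N_n(q_n(\log t))$ differs from the sum in (H3) by a martingale with variance $O(k)$. Monotonicity gives the uniform convergence, and $\hat k/k\to1$ then gives $\hat x\to0$.

(c) We have

$$k^{-1}\sum_ig_n(x-X_i)^l=\int_{[0,\infty)}k^{-1}N_n(x-y)\,dg_n^l(y),\qquad\varrho_{l,n}=\int_{[0,\infty)}e^{-y}\,dg_n^l(y).$$

For $Y\ge1$, the measure $dg_n^l$ gives $[0,Y]$ mass at most $Y^{2L}$. Use (b) on $[0,Y]$ and (a) with $p=2L+2$ on $(Y,\infty)$, and let $Y\to\infty$. □

The next inequality is the source of $J_n$. It places no restriction on how $X_i$ depends on the past.

**Lemma 2.** *Assume (H2) and (H4), with $k\to\infty$ and $k/n\to0$. For $l=1,\dots,N$, let $(\zeta_{il})_i$ be square integrable martingale differences for $(\mathfrak B_i)$, and put*

$$V=\max_{l\le N}\sum_{i=1}^n\omega_i^2\big(\zeta_{il}^2+\mathbb E_{i-1}\zeta_{il}^2\big).$$

*For all large $n$, with $C$ depending only on $L$,*

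$$\mathbb E\max_{l\le N}\sup_{|x|\le1}\Big|\sum_{i=1}^ng_n(x-X_i)\zeta_{il}\Big|\le C\sqrt{J_n\log(2N)\,\mathbb EV}.$$

*Proof.* Choose $R$ with $2^R\le k<2^{R+1}$. For $0\le r\le R$, let $\delta_r=2^{-2^{r+1}}$, let $\pi_rx$ be $x$ rounded down to a multiple of $\delta_r$, and put

$$b_r=g_n(\delta_r^{1/2})+\delta_r^{1/4},\qquad b_{-1}=1.$$

Grouping the terms of $J_n$ over the ranges $2^{r-1}<j\le2^r$ gives

$$\sum_{r=-1}^R2^rb_r^2\le CJ_n.\tag{4.5}$$

Set $\pi_{R+1}x=x$ and

$$d_{i,-1}(x)=g_n(\pi_0x-X_i),\qquad d_{ir}(x)=g_n(\pi_{r+1}x-X_i)-g_n(\pi_rx-X_i)\quad(0\le r\le R).$$

These numbers are nonnegative, and their sum is $g_n(x-X_i)$. The key estimate is

$$\sum_{r=-1}^R\frac{d_{ir}(x)}{b_r}\le C\omega_i.\tag{4.6}$$

To prove it, let $y=x-X_i$. If $y<0$, all terms vanish. Otherwise $\omega_i\ge1$, and the term $r=-1$ is at most $\omega_i$. For the indices $r\ge0$ with $y\le\delta_r^{1/2}$, we have $b_r\ge g_n(y)=\sum_{r'}d_{ir'}(x)$, so together they contribute at most 1. For the other indices, (3.2) gives

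$$d_{ir}(x)\le g_n(y)-g_n(y-\delta_r)\le L\omega_i\delta_r^{1/2},$$

so they contribute at most $L\omega_i\sum_r\delta_r^{1/4}$. This proves (4.6).

Now define

$$Y_{rl}(x)=\sum_id_{ir}(x)\zeta_{il},\qquad Q_{rl}(x)=\sum_id_{ir}(x)^2\big(\zeta_{il}^2+\mathbb E_{i-1}\zeta_{il}^2\big).$$

As in [14], the inequality $e^{t-t^2/2}\le1+t+t^2/2$ and successive conditioning give $\mathbb E\exp(\pm\lambda Y_{rl}(x)-\lambda^2Q_{rl}(x)/2)\le1$ for all $\lambda>0$. For $r<R$, these variables depend on $x$ only through $\pi_{r+1}x$, which takes at most $3/\delta_{r+1}$ values. Take $\lambda=\mu/b_r^2$ with $\mu>0$. Jensen's inequality gives

$$\mathbb E\max_{l,x}\Big(|Y_{rl}(x)|-\frac{\mu Q_{rl}(x)}{2b_r^2}\Big)\le\frac{b_r^2}{\mu}\log\frac{6N}{\delta_{r+1}}\le\frac{C2^rb_r^2\log(2N)}{\mu}.$$

By (4.6), $\sum_rQ_{rl}(x)/b_r^2\le CV$ for every $l$ and $x$. Summing over $r$ and using (4.5), we find

$$\mathbb E\max_{l,x}\sum_{r<R}|Y_{rl}(x)|\le\frac{CJ_n\log(2N)}{\mu}+C\mu\,\mathbb EV.$$

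Optimizing in $\mu$ gives the required bound for these terms.

Finally, (4.6) and the Cauchy–Schwarz inequality give $|Y_{Rl}(x)|\le Cb_R\sqrt{N_n(1)V}$. Since $\mathbb EN_n(1)\le3k$ for large $n$, and $kb_R^2\le CJ_n$ by (4.5), this term satisfies the same bound. □

**Lemma 3.** *Under (H1)–(H6), $R_n(\hat x,\theta)-R_n(0,\theta)=o_p(\sqrt{J_n})$ for each $\theta\in\Theta$.*

*Proof.* Choose $\beta_n\to0$ with $\mathbb P(|\hat x|>\beta_n)\to0$. Fix $\delta\in(0,1)$ and take $n$ so large that $\beta_n\le\delta/2$. We bound $\mathbb E\sup_{|x|\le\beta_n}|R_n(x,\theta)-R_n(0,\theta)|$ by splitting the indices into three predictable groups.

The indices with $X_i>\delta$ contribute nothing.

For those with $|X_i|\le\delta$, apply Lemma 2 to the coordinates of $\xi_i(\theta)\mathbb 1_{\{|X_i|\le\delta\}}$. By Lemma 1(a), $\mathbb EV\le C\delta k$ for large $n$, so they contribute at most $C\sqrt{\delta J_n}$.

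If $X_i<-\delta$, then by (3.2) the map $x\mapsto g_n(x-X_i)$ is Lipschitz on $[-\beta_n,\beta_n]$ with constant $2L\omega_i/\delta$. By orthogonality of martingale differences, these indices contribute at most

$$\int_{-\beta_n}^{\beta_n}\mathbb E\Big|k^{-1/2}\sum_ig_n'(x-X_i)\mathbb 1_{\{X_i<-\delta\}}\xi_i(\theta)\Big|\,dx\le C\beta_n/\delta.$$

Divide by $\sqrt{J_n}\ge1$, let $n\to\infty$, and then let $\delta\to0$. □

**Lemma 4.** *Under (H1)–(H6),*

$$\lim_{\delta\to0}\limsup_{n\to\infty}J_n^{-1/2}\,\mathbb E\sup_{|x|\le1}\ \sup_{\theta,\theta'\in\Theta,\,|\theta-\theta'|\le\delta}|R_n(x,\theta)-R_n(x,\theta')|=0.$$

*Proof.* Consider first the third coordinate. Apply Lemma 2 to the increments of $\xi_i$ between neighboring points of the $j$-th dyadic grid in $(s,u)$. Here $N\le C4^j$, and (H6) gives $\mathbb EV\le C4^{-j}k$. The largest such increment of $R_n$, uniformly in $x$, therefore has mean at most $C\sqrt{jJ_n}\,2^{-j}$. This is summable in $j$, so dyadic chaining proves the claim.

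The first two coordinates are linear combinations of

$$U_n(x,y)=k^{-1/2}\sum_ig_n(x-X_i)\big(\mathbb 1_{\{B_i\le y\}}-F(y|A_i)\big)$$

and its left limits in $y$, evaluated at $y=m$ and $y=m\pm s$. On the three corresponding intervals, $F(\cdot|a')$ is Lipschitz uniformly in $a'\in N_a$. For $y=m$ this is immediate from (H5). For $y=m\pm s$, the function $F(m+s|a')-F(m-s|a')$ is Lipschitz in $s$ and is a sum of two nondecreasing functions, so each of them is Lipschitz.

Fix one of the three intervals. Let $I$ range over its $2^j$ dyadic subintervals, and put $\zeta_{iI}=\mathbb 1_{\{B_i\in I\}}-F(I|A_i)$. Then

$$\zeta_{iI}^2+\mathbb E_{i-1}\zeta_{iI}^2\le\zeta_{iI}+3F(I|A_i),$$

and

$$\mathbb E\max_I\Big|\sum_i\omega_i^2\zeta_{iI}\Big|\le\Big(\sum_i\sum_I\mathbb E\,\omega_i^4\zeta_{iI}^2\Big)^{1/2}\le C\sqrt k.$$

Hence $\mathbb EV\le C(\sqrt k+k2^{-j})\le Ck2^{-j/2}$ whenever $2^j\le k$. By Lemma 2, the largest increment of $U_n$ over an interval of generation $j$ has mean at most $C\sqrt{jJ_n}\,2^{-j/4}$, which is again summable.

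Stop the chain at the last generation with $2^j\le k$. The weights are nonnegative, so monotonicity in $y$ bounds the oscillation inside an interval of that generation by the absolute increment over it plus $Ck^{-3/2}\sum_i\omega_i$. The last term has mean $O(k^{-1/2})$. □

### 4.2. Proof of Theorem 2

Restrict $n$ to an infinite set along which $J_n\to\infty$. Increasing $\rho_n$ if necessary, we may assume that $\rho_n\ge J_n^{-1/2}$ on this set.

Take three independent i.i.d. sequences indexed by $\mathbb Z$: responses $B_i\sim F$, fair coins $T_i\in\{0,1\}$, and uniform variables $U_i$ on $[0,1]$. Put $S_i=\operatorname{sign}B_i$. We construct $D_i$ and set $A_i=a+D_i\mathbf e$, where $\mathbf e$ is a fixed unit vector.

If $T_i=0$, put $D_i=\sigma^{-1}(U_i/2)$ and call $i$ a *background* time. Then $\mathbb P(T_i=0,D_i\le h)=\sigma(h)$ for small $h$. If $T_i=1$, put $D_i=1+U_i$, unless $i$ belongs to one of the episodes defined next.

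*Episodes.* Given $n$ and $0<\eta\le1/10$, put

$$K=\lfloor\eta k\rfloor,\qquad c_j=g_n(\eta3^{-j}),\qquad\Lambda=\sum_{j=1}^Kc_j^2,\qquad\tau=\eta3^{-K}/k.$$

An episode of type $(n,\eta)$ consists of $K+1$ consecutive blocks of times. Block $j\le K$ has length $\ell_j=\lceil Kc_j^2/\Lambda\rceil$, so these blocks have total length at most $2K$. The last block has length $14K$. Let $\Xi_j$ be the sum of $T_iS_i$ over block $j$, and define

$$z_1=-5\eta,\qquad z_{j+1}=\begin{cases}z_j+2\eta3^{-j}&\text{if }\Xi_j>0,\\ z_j-2\eta3^{-j}&\text{otherwise.}\end{cases}$$

At a time $i$ of block $j$ with $T_i=1$, the episode prescribes

$$D_i=h_n\exp\big(\varepsilon_n(z_j+\tau U_i)\big).$$

This uses only earlier responses, and the corresponding $X_i$ lies in $[-6\eta,-4\eta]$. Episodes of type $(n,\eta)$ begin at the points of an independent stationary renewal process whose gaps equal $n$ or $n+1$, each with probability $1/2$.

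Write $\bar S=\sum_iW_iS_i/\sum_iW_i$. Lemma 5 below shows that if only episodes of type $(n,\eta)$ are present, then for fixed $\eta$ and sample size $n$,

$$\mathbb P\big(\hat x<0,\ \bar S\ge\rho_n^{1/2}\sqrt{J_n/k}\,\big)\to1.\tag{4.7}$$

*Superposition.* Let $\eta_q=2^{-q-3}$ and $n_0=1$. Choose $n_1<n_2<\cdots$ successively, and write $p_q=k_{n_q}/n_q$. Take $n_q$ so large that the following hold for type $(n_q,\eta_q)$, which we call level $q$:

- the probability in (4.7) exceeds $1-2^{-q}$;
- an episode meets $[1,n_{q-1}]$ with probability at most $2^{-q}$;
- every prescribed distance satisfies $\sigma(D_i)\ge p_q/2$, which is possible because $e^{-6\eta_q}>1/2$;
- $h_{n_q}$ is smaller than 1 and than all distances that lower levels can prescribe.

Use independent renewal processes for the different levels. A given time belongs to an episode of level $q$ with probability at most $16\eta_qp_q$, so almost surely it belongs to finitely many episodes. If $T_i=1$, follow the prescription of the highest such level.

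Each renewal process is a function of a finite irreducible aperiodic Markov chain. Thus $(A_i,B_i)$ is a stationary factor of a product of mixing processes, and it is ergodic. The response $B_i$ is independent of the past and of $A_i$, which gives (H1). The variables $U_i$ exclude ties. For $h<1$,

$$\mathbb P(T_i=1,D_i\le h)\le\sum_{q:\,p_q\le2\sigma(h)}16\eta_qp_q\le32\sigma(h)\sum_{q:\,p_q\le2\sigma(h)}\eta_q=o(\sigma(h))$$

as $h\to0$. Consequently,

$$\sup_i\mathbb E\big|\mathbb P(D_i\le h|\mathfrak F_{i-1})-\sigma(h)\big|=o(\sigma(h)),$$

which gives (H2) and (H3).

With probability at least $1-2^{-q}$, no level above $q$ meets $[1,n_q]$. Lower levels place no point within distance $h_{n_q}$ of $a$. Hence (4.7) holds for the full process along $n=n_q$.

*The estimator.* Let $\mathfrak D$ be generated by all the $D_i$ and $S_i$. By symmetry, the $|B_i|$ are i.i.d. and independent of $\mathfrak D$. Therefore

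$$\mathbb E\big[\gamma((B_i-u)/s)\,\big|\,\mathfrak D\big]=\Gamma_0(s,u)+S_i\Gamma_1(s,u),$$

where $\Gamma_0(s,u)=\mathbb E\gamma((B_1-u)/s)$ and $\Gamma_1(s,u)=\mathbb E[S_1\gamma((B_1-u)/s)]$. We have $\Gamma_0(s,0)=0$, so $|\Gamma_0(s,u)|\le C|u|$ on $\Theta$. The function $\Gamma_1$ is continuous, and $\Gamma_1(s_0,0)=\mathbb E|\gamma(B_1/s_0)|>0$ because $\kappa>0$.

Put $u_n=\rho_n^{3/4}\sqrt{J_n/k}$, which tends to zero. Let $\mathcal E(s)$ be $\sum_iW_i\gamma((B_i-u_n)/s)$ minus its conditional mean given $\mathfrak D$. The summands are conditionally independent, so (H6) gives, over the range of $s$ in $\Theta$,

$$\mathbb E\Big[\sup_s|\mathcal E(s)|\,\Big|\,\mathfrak D\Big]\le\mathbb E\Big[|\mathcal E(s_0)|+\int|\mathcal E'(s)|\,ds\,\Big|\,\mathfrak D\Big]\le C\Big(\sum_iW_i^2\Big)^{1/2}.$$

Theorem 1 gives $\hat s\to s_0$. By Lemma 1(c) and (4.7), with probability tending to one along $(n_q)$,

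$$\sqrt k\int\gamma\Big(\frac{b-u_n}{\hat s}\Big)d\hat F(b)\ge\big(c\rho_n^{1/2}-C\rho_n^{3/4}\big)\sqrt{J_n}-O_p(1).$$

The right side tends to $+\infty$, since $\rho_n\to0$ and $\rho_n^{1/2}\sqrt{J_n}\ge J_n^{1/4}$. By monotonicity, $\hat\Upsilon(a)>u_n$ with probability tending to one. On that event, the ratio in (4.3) is at least $\rho_n^{-1/4}/2$. □

**Lemma 5.** *Fix $0<\eta\le1/10$, and suppose that only episodes of type $(n,\eta)$ are present. Then (4.7) holds along any sequence on which $J_n\to\infty$ and $\rho_n\to0$.*

*Proof.* Since $k=o(n)$, with probability tending to one $[1,n]$ contains one complete episode and meets no other. We condition on a renewal schedule with this property.

For fixed $x$, the number of background points with $X_i\le x$ is $k(e^x+o_p(1))$. The last block supplies $k(7\eta+o_p(1))$ further points. Hence

$$N_n(z_{K+1})\le k\big(e^{-4\eta}+2\eta+o_p(1)\big),\qquad N_n(z_{K+1}+\tau)\ge k\big(e^{-6\eta}+7\eta+o_p(1)\big).$$

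As $e^{-4\eta}+2\eta<1<e^{-6\eta}+7\eta$, we have $\hat x\in[z_{K+1},z_{K+1}+\tau]\subset(-\infty,0)$ with probability tending to one. On this event we split $\sum_iW_iS_i$ into three parts.

*Points prescribed by blocks $1,\dots,K$.* By construction, $|z_{K+1}-z_j|\ge\eta(3^{-j}+3^{-K})$, and $z_{K+1}>z_j$ exactly when $\Xi_j>0$. If $\Xi_j\le0$, the points of block $j$ therefore have weight zero. If $\Xi_j>0$, then by (3.2) their weights are within $L/k$ of $g_n(\hat x-z_j)\ge c_j$. So these blocks contribute at least $\sum_jc_j\Xi_j^+-L$.

The $\Xi_j$ are independent and symmetric, with $\mathbb E\Xi_j^2=\ell_j/2$ and $\mathbb E\Xi_j^4\le\ell_j^2$. Hölder's inequality gives $\mathbb E\Xi_j^+\ge c\sqrt{\ell_j}$. Therefore

$$\mathbb E\sum_jc_j\Xi_j^+\ge c\sqrt{K\Lambda},\qquad\operatorname{Var}\sum_jc_j\Xi_j^+\le2K.$$

By (H4), $c_j\ge\eta^Lg_n(4^{-j})$. Using (H4) again, and then monotonicity, we get

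$$\Lambda\ge c\eta^{2L}\sum_{j=0}^{2K-1}g_n(2^{-j})^2\ge c\eta^{2L}\frac{2K}{k+1}J_n.$$

The contribution is thus at least $c_\eta\sqrt{kJ_n}-O_p(\sqrt k)$, with $c_\eta>0$.

*Points prescribed by the last block.* Their weights lie in $[0,1]$ and are nonincreasing in $X_i$, and their signs are independent of their order. Summation by parts and Doob's inequality bound their contribution by $O_p(\sqrt k)$.

*Background points.* Let $S^0(x)$ be the sum of $S_i$ over background times with $X_i\le x$. These signs are independent of the background positions. Doob's inequality and the tail bound of Lemma 1(a) give

$$\mathbb E\sup_{x\le-y}|S^0(x)|\le C\sqrt k\,(1+y)^{-L-2}.$$

By (3.2), the contribution $\int S^0(\hat x-y)\,dg_n(y)$ is $O_p(\sqrt k)$.

Altogether, $\sum_iW_iS_i\ge c_\eta\sqrt{kJ_n}-O_p(\sqrt k)$. The same tail bound gives $\sum_iW_i=O_p(k)$. Since $J_n\to\infty$ and $\rho_n\to0$, (4.7) follows. □

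## 5. Applications

We first evaluate the criterion. Put $v(\beta)=\Gamma(2\beta+1)/\Gamma(\beta+1)^2$, where $\Gamma$ is Euler's function.

**Corollary 1.** *Assume (H2) and (H4), with $k\to\infty$ and $k/n\to0$, and let $\beta>0$.*

*(i) If $\sigma$ is regularly varying with index $\alpha\in(0,\infty)$, then $J_n$ is bounded if and only if*

$$\int_{1/2}^1\frac{Z(t)^2}{1-t}\,dt<\infty.\tag{5.1}$$

*(ii) If $\varepsilon_n$ is bounded and $Z(t)\sim c(1-t)^\beta$ as $t\uparrow1$, then $J_n$ is bounded. If moreover $\varepsilon_n\to0$, then $v_n\to v(\beta)$.*

*(iii) If $Z(t)=(\log(1/t))^\beta$ on $(0,1]$, then $J_n$ is bounded and $v_n=v(\beta)$, for every $\sigma$ satisfying (H2).*

*(iv) If $Z$ is bounded and $Z(1)>0$, then $J_n\asymp k$. Under (H1)–(H6) the estimator is then consistent, but no rate of convergence holds for all ergodic processes satisfying these hypotheses.*

*Proof.* In (i), $\varepsilon_n\to1/\alpha$, so (H4) gives $g_n(2^{-j})\asymp Z(\exp(-2^{-j}))$ uniformly in $j$. Now compare the series with the integral. In (ii), $g_n(y)\le Cy^\beta$ on $[0,1]$. If $\varepsilon_n\to0$, then $g_n(y)\to y^\beta$, with domination from (3.2). In (iii), $g_n(y)=y^\beta$ for $y\ge0$. In (iv), $g_n(2^{-j})\ge Z(1)/\sup Z$, and Theorems 1 and 2 apply. □

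Since $v(\beta)\to1$ as $\beta\to0$, the kernels in (iii) retain asymptotic normality with a variance arbitrarily close to that of the uniform kernel under independence.

Condition (5.1) is strictly weaker than the entropy condition in supremum norm. Suppose that $Z(1-\delta)=(\log\frac1\delta)^{-1/2}(\log\log\frac1\delta)^{-b}$ for small $\delta$. Then (5.1) holds exactly when $b>1/2$. The entropy integral of the dilates of $Z$ converges together with $\sum_r2^{r/2}Z(1-2^{-2^r})$, which requires $b>1$.

**Corollary 2.** *Assume (H1)–(H6), $\sup_nJ_n<\infty$, and $k\,[\sigma^{-1}(2k/n)]^{2b}\to0$ for some $b>0$. Suppose that one of the following holds for all $a'\in N_a$:*

*(i) $|\Psi(a',\theta_0)|\le Cd(a,a')^b$;*

*(ii) $\gamma$ is odd, $F(\cdot|a')$ is symmetric about $\Upsilon(a')$, and $|\Upsilon(a')-\Upsilon(a)|\le Cd(a,a')^b$.*

*Then $\sqrt{k/v_n}\,(\hat\Upsilon(a)-\Upsilon(a))\xrightarrow{D}\mathcal N(0,\kappa^2)$.*

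*Proof.* With probability tending to one, $H\le\sigma^{-1}(2k/n)$. It therefore suffices to show that $\bar\Upsilon(a)-\Upsilon(a)=O_p(H^b)$. In case (i), this follows from $0=\bar\Psi(\theta_0)+(M+o_p(1))(\bar\theta-\theta_0)$. In case (ii), the third coordinate of $\bar\Psi$ is nonnegative at $u=\Upsilon(a)-CH^b$ and nonpositive at $u=\Upsilon(a)+CH^b$, for every $s$. It is strictly decreasing in $u$ near $\theta_0$, so $\bar\Upsilon(a)$ lies between these two points. □

For $b=1$ and bounded $\varepsilon_n$, the condition on $k$ reads $kh_n^2\to0$, compared with $kh_n\to0$ in [1].

**Remark 2.** Apply Theorem 2 with $\mathcal F=\mathbb R$, $\sigma(h)=h$, $Z(t)=1-t/2$ on $[0,1]$, $\gamma=\tanh$, $F=\mathcal N(0,1)$ and $k=\lfloor n^{1/3}\rfloor$. The resulting process satisfies (AS$_1$)–(AS$_7$) of [1], with (AS$_2$.ii) valid for fixed and for shrinking radii, and $kh_n\to0$. Nevertheless, $\sqrt k(\hat\Upsilon(a)-\Upsilon(a))$ is not tight. The same is true with any other consistent scale estimator, since the proof uses only $\hat s\to s_0$. The step that fails in [1] is inequality (4.1) there, which treats a sum of signed terms as monotone in the bandwidth.

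We finally verify (H2) for Gaussian curves, at every center in the support.

**Proposition 5.1.** *Let $A_1$ be Gaussian in a separable Hilbert space, with covariance of infinite rank. Let $d$ be the norm distance, and let $a$ belong to the support of $A_1$. Then (H2) holds, and $\varepsilon(p)\to0$ as $p\to0$.*

*Proof.* Write $D_1^2=\sum_j(\sqrt{\lambda_j}N_j-a_j)^2$, where $\lambda_j>0$ and the $N_j$ are independent standard normal variables. Put $P(x)=\mathbb P(D_1^2\le x)$ and $\ell=\log P$. By log-concavity of Gaussian measures [21], $\log\mathbb P(D_1\le h)$ is concave and nondecreasing in $h$, so $\ell$ is concave.

Fix an integer $r\ge3$, and let $c=\max_{j\le2r+2}1/(2\lambda_j)$. For $j\le2r+2$, the density of the $j$-th summand multiplied by $e^{cx}$ is proportional to

$$x^{-1/2}e^{(c-1/(2\lambda_j))x}\cosh(a_j\sqrt x/\lambda_j).$$

This is $x^{-1/2}$ times a power series with nonnegative coefficients. The convolution of these $2r+2$ functions is $x^r$ times such a series, and hence it is the convolution of $x_+^r$ with a positive measure. Convolving with the remaining factors gives

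$$\tilde P(x):=e^{cx}P(x)=\int_{[0,\infty)}(x-y)_+^r\,\nu(dy)$$

for a positive locally finite measure $\nu$. It follows that $x\tilde P'\ge r\tilde P$ and, by the Cauchy–Schwarz inequality, that $\tilde P\tilde P''\ge(1-1/r)\tilde P'^2$. Thus

$$x(\ell'+c)\ge r,\qquad0\le-\ell''\le(\ell'+c)^2/r.$$

Since $r$ is arbitrary, $x\ell'(x)\to\infty$ and $\ell''(x)/\ell'(x)^2\to0$ as $x\to0$.

Take $\sigma(h)=P(h^2)$ near zero, and let $q(z)=\log\sigma^{-1}(e^z)$. With $x=\ell^{-1}(z)$ and $z\to-\infty$,

$$q'(z)=\frac1{2x\ell'(x)}\to0,\qquad(\log q')'(z)=-\frac1{x\ell'(x)}-\frac{\ell''(x)}{\ell'(x)^2}\to0.$$

Hence $q'(z+y)/q'(z)\to1$ locally uniformly in $y$. Integration gives both claims. □

For example, let $A_i$ be a stationary Gaussian autoregression with scalar coefficient $\phi\in(-1,1)$ and marginal law as in Proposition 5.1. Square integrable functions of $A_i$ and $A_j$ have correlation at most $|\phi|^{|i-j|}$, by Gebelein's inequality. The small ball counts therefore have variance $O(k)$, and the martingale comparison in Lemma 1(b) gives (H3) for every $k\to\infty$ with $k/n\to0$. Under (H1), (H5) and (H6), the quadratic kernel then gives

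$$\sqrt k\,\big(\hat\Upsilon(a)-\bar\Upsilon(a)\big)\xrightarrow{D}\mathcal N(0,2\kappa^2).$$

This is the kernel used in the numerical work of [1]. For such rapidly varying small balls, however, condition (AS$_6$) of [1] forces $Z(1)>0$ and so excludes it.

## 6. Conclusions

Under (H1)–(H6), the effect of the random kNN radius on the robust equivariant estimator is measured by the single quantity $J_n$. If $J_n$ is bounded, the median, scale and regression estimators are jointly asymptotically normal around their conditional target, with an observable normalization. If it is unbounded, the error around that target is $o_p(\sqrt{J_n/k})$, and no smaller order holds for all ergodic processes in the class. When only a law of large numbers for small balls is assumed about the dependence of the covariates, the kernel should therefore vanish at the edge of its support.

The results concern a fixed point $a$. Kernels with interior singularities, small ball functions outside (H2), and choices of $\hat k$ that are not equivalent to a deterministic sequence are not covered.

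## References

1. F. Alshahrani, W. Bouabsa, I. M. Almanjahie, M. K. Attouch, Robust kernel regression function with uncertain scale parameter for high dimensional ergodic data using k-nearest neighbor estimation, *AIMS Math.*, **8** (2023), 13000–13023.
2. G. Boente, R. Fraiman, Robust nonparametric regression estimation, *J. Multivariate Anal.*, **29** (1989), 180–198.
3. W. Härdle, A. B. Tsybakov, Robust nonparametric regression with simultaneous scale curve estimation, *Ann. Statist.*, **16** (1988), 120–135.
4. G. Boente, A. Vahnovan, Strong convergence of robust equivariant nonparametric functional regression estimators, *Stat. Probabil. Lett.*, **100** (2015), 1–11.
5. F. Ferraty, A. Mas, P. Vieu, Nonparametric regression on functional data: inference and practical aspects, *Aust. N. Z. J. Stat.*, **49** (2007), 267–286.
6. M. Attouch, T. Benchikh, Asymptotic distribution of robust k-nearest neighbour estimator for functional nonparametric models, *Mat. Vesnik*, **64** (2012), 275–285.
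7. P. K. Bhattacharya, Y. P. Mack, Weak convergence of k-NN density and regression estimators with varying k and applications, *Ann. Statist.*, **15** (1987), 976–994.
8. F. Portier, Nearest neighbor empirical processes, arXiv:2110.15083.
9. N. Laïb, D. Louani, Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties, *J. Multivariate Anal.*, **101** (2010), 2266–2281.
10. I. M. Almanjahie, M. K. Attouch, O. Fetitah, H. Louhab, Robust kernel regression estimator of the scale parameter for functional ergodic data with applications, *Chil. J. Stat.*, **11** (2020), 73–93.
11. B. Chu, K. Huynh, D. Jacho-Chávez, Functionals of order statistics and their multivariate concomitants with application to semiparametric estimation by nearest neighbours, MPRA Paper 79670, 2013.
12. Y. Gao, Y. Hou, Z. Lin, Nearest-neighbor radii under dependent sampling, arXiv:2605.14343.
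13. Y. Nishiyama, Weak convergence of some classes of martingales with jumps, *Ann. Probab.*, **28** (2000), 685–712.
14. B. Bercu, A. Touati, Exponential inequalities for self-normalized martingales with applications, *Ann. Appl. Probab.*, **18** (2008), 1848–1869.
15. M. Talagrand, *The generic chaining*, Berlin: Springer, 2005.
16. S. Ben-David, D. Pál, S. Shalev-Shwartz, Agnostic online learning, *Proc. COLT*, 2009.
17. O. Ben-Eliezer, E. Yogev, The adversarial robustness of sampling, *Proc. PODS*, 2020.
18. N. Haghtalab, T. Roughgarden, A. Shetty, Smoothed analysis with adaptive adversaries, arXiv:2102.08446.
19. A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, *Electron. J. Stat.*, **6** (2012), 1745–1778.
20. P. Hall, C. Heyde, *Martingale limit theory and its application*, New York: Academic Press, 1980.
21. C. Borell, Convex measures on locally convex spaces, *Ark. Mat.*, **12** (1974), 239–252.
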